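# On the complexity of Newton's method for convex unconstrained optimization in one, two and three variables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

It is shown that Newton's method does not need nonconvexity in order to match the worst case of steepest descent. We consider convex functions with a bounded, globally Lipschitz continuous Hessian and a bounded initial optimality gap, with no bound on the distance to a minimizer. In three variables, the method may take a multiple of $\epsilon^{-2}$ full steps of bounded length while the gradient norm exceeds $\epsilon$, although each step is an exact line minimization and gives exactly the predicted decrease. In two variables this remains possible if the steplengths may grow as $\epsilon$ decreases. For bounded full steps with sufficient decrease, however, the worst case in two variables has exact order $\epsilon^{-3/2}$. The same is true of the basic trust-region method with exact subproblem solves and bounded radii. In one variable, the worst case for full steps with sufficient decrease has exact order $\epsilon^{-1}$.

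## 1 Introduction

Our subject is Newton's method for the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1.1}$$

Write $f_k$, $g_k$ and $H_k$ for the value, gradient and Hessian of $f$ at the iterate $x_k$. When $H_k$ is positive definite, the method sets $x_{k+1}=x_k+s_k$, where $s_k=-H_k^{-1}g_k$ minimizes the model

$$m_k(s)=f_k+g_k^Ts+\tfrac12 s^TH_ks. \tag{1.2}$$

We put $D_k=-g_k^Ts_k$, and denote by $\rho_k$ the ratio of the achieved decrease to that predicted by (1.2).

Cartis, Gould and Toint (2010) found that this method may need almost $\epsilon^{-2}$ iterations to obtain $\|g_k\|\le\epsilon$, even though $\rho_k=1$ throughout. This is the worst-case order of steepest descent, and is worse than the $O(\epsilon^{-3/2})$ of cubic regularization (Nesterov and Polyak, 2006). Their example has two variables and a Hessian that is Lipschitz continuous along the path of iterates. Examples with globally Lipschitz continuous Hessians were given by Cartis, Gould and Toint (2013) and by Jiang, Marumo, Jiang and Takeda (2026). All these functions are nonconvex.

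Yet the Hessian is positive definite at every iterate of the original example, so the method never observes the nonconvexity. This suggests a question which, as far as we know, has not been considered: *is the nonconvexity between the iterates needed at all?*

Existing convex analyses do not decide this. Sirotenko (2026) proves that the basic trust-region method reduces the optimality gap to $\epsilon$ in $O(\epsilon^{-1/2})$ iterations on convex functions with Lipschitz continuous Hessian. That bound depends on the distance from the initial level set to the solutions, which the $O(\epsilon^{-2})$ bound does not. In the other direction, Newton's method with a linesearch may converge to a nonstationary point (Mascarenhas, 2008), even on strictly convex functions (Jarre and Toint, 2016). Such failures need damped steps, and a trust region prevents them. Further convex pathologies are described by Bolte and Pauwels (2022).

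We therefore add convexity, and nothing else, to the usual assumptions.

**AS.C** $f$ is convex and twice continuously differentiable, $f(x_0)-\inf f\le\kappa_f$, $\|\nabla^2f(x)\|\le\kappa_H$ for all $x$, and $\nabla^2 f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L$.

Fix $\eta\in(0,\frac12]$. An *$\epsilon$-run of length $N$* is a sequence $x_0,\dots,x_N$, generated by full Newton steps, such that

$$\|g_k\|>\epsilon\quad(k\le N)\qquad\text{and}\qquad f_k-f_{k+1}\ge\eta D_k\quad(k<N). \tag{1.3}$$

Since $D_k\ge\|g_k\|^2/\kappa_H$, we always have $N=O(\epsilon^{-2})$. Our aim is to find the exact order $\epsilon^{-p}$ of the longest $\epsilon$-run in every dimension. When the constants in AS.C and the bound on the steps are fixed and large enough, the exponent $p$ is as follows.

| | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| convex, bounded steps | $1$ | $3/2$ | $2$ |
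| convex, steps of any length | $1$ | $2$ | $2$ |
| without convexity (known) | $3/2$ | $2$ | $2$ |

For the first entry of the last row, the lower bound is due to Cartis, Gould and Toint (2018), and the upper bound follows from $D_k=|g_k||s_k|$ and $|g_{k+1}|\le\frac12Ls_k^2$. For bounded steps, convexity is thus worth exactly one variable.

Section 2 constructs the examples for the first row of the table. Section 3 exhibits a single convex function of three variables that is slow for all small $\epsilon$, and Section 4 shows that long steps can replace the third variable. The upper bounds, including that for the trust-region method, are proved in Section 5. Section 6 concludes.

## 2 Slow convergence of Newton's method on convex functions

We call a step *perfect* if

$$g_{k+1}^Ts_k=0\qquad\text{and}\qquad f_k-f_{k+1}=\tfrac12D_k. \tag{2.1}$$

On a convex function, a perfect Newton step is an exact line minimization with $\rho_k=1$. The usual linesearch and trust-region tests therefore accept it.

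Like the original example, ours are separable sums. Newton's method cycles on one summand, which keeps the gradient large. The other summand is univariate and supplies the decrease.

### 2.1 A univariate function

We begin with an interpolation device. Let $b\in[1,2]$, $\delta>0$, $a,a'\ge\delta/8$ and $\bar a=\max[a,a']$. Then there is a continuous piecewise linear function $\chi$ on $[0,b]$ with

$$\chi(0)=a,\quad\chi(b)=a',\quad\int_0^b\chi=\delta,\quad\int_0^b(t-\tfrac b2)\chi(t)\,dt=0, \tag{2.2}$$

and, for an absolute constant $C$,

$$\delta/16\le\chi\le C\bar a,\qquad|\chi'|\le C\bar a^2/\delta. \tag{2.3}$$

To see this, put $r=\delta/(8\bar a)\le1$ and start from

$$\frac{\delta}{16}+\Big(a-\frac\delta{16}\Big)\Big(1-\frac tr\Big)_++\Big(a'-\frac\delta{16}\Big)\Big(1-\frac{b-t}r\Big)_+ .$$

This function has the correct end values, mass at most $\delta/4$, and first moment about $b/2$ at most $\delta b/16$ in modulus. Add symmetric hat functions of masses $\alpha_1$ and $\alpha_2$ on the two halves of $[0,b]$. Conditions (2.2) determine these masses, with $\frac34\delta\le\alpha_1+\alpha_2\le\delta$ and $|\alpha_1-\alpha_2|\le\delta/4$. Both masses are thus positive, and (2.3) follows because $\delta\le8\bar a$.

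Given $d\in(0,1]$, now define

$$M=\lceil1/d\rceil,\qquad\gamma_k=d\Big(1-\frac k{2M+2}\Big)\quad(0\le k\le M+1),$$

and, for $0\le k\le M$,

$$b_k=d/\gamma_{k+1}\in[1,2],\qquad a_k=\gamma_k/b_k\in[d/4,d],\qquad t_0=0,\quad t_{k+1}=t_k+b_k .$$

The difference $\delta=\gamma_k-\gamma_{k+1}$ lies in $[d^2/6,d/4]$. Define $\psi''$ on each $[t_k,t_{k+1}]$, $k<M$, by (2.2) with end values $a_k$ and $a_{k+1}$, and extend it by constants. Integrate twice, with $\psi'(0)=-\gamma_0$.

By (2.3), $\psi$ is strongly convex, and $\psi''$ is bounded and Lipschitz continuous with absolute constants. The last condition in (2.2) makes the trapezoidal rule exact for $\psi'$. Hence

$$\psi'(t_k)=-\gamma_k,\qquad\psi''(t_k)=\frac{\gamma_k}{b_k},\qquad\psi(t_k)-\psi(t_{k+1})=\tfrac12(\gamma_kb_k+d), \tag{2.4}$$

the first two for $k\le M$ and the third for $k<M$. Moreover $\psi(0)-\min\psi\le2Md+d\le5$.

Newton's method on $\psi$ thus visits $t_0,\dots,t_M$, with a decrease of at least $\frac12D_k$ at each step. For $d=4\epsilon$ we have $\gamma_k\ge2\epsilon$, so this is an $\epsilon$-run of length at least $1/(4\epsilon)$.

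### 2.2 Adding a cycle

Suppose that a convex function $\phi$ and two points $z^+$, $z^-$ satisfy

$$\phi(z^+)=\phi(z^-),\qquad\nabla\phi(z^\pm)^T(z^\pm-z^\mp)=d. \tag{2.5}$$

Put $f(z,t)=\phi(z)+\psi(t)$. Let $x_k=(z^+,t_k)$ for even $k$ and $x_k=(z^-,t_k)$ for odd $k$. For $s_k=x_{k+1}-x_k$ and $k<M$, (2.4) gives

$$g_{k+1}^Ts_k=d-\gamma_{k+1}b_k=0,\qquad f_k-f_{k+1}=\tfrac12(d+\gamma_kb_k)=\tfrac12D_k .$$

These steps are therefore perfect. They are Newton steps for $f$ whenever Newton's method for $\phi$ exchanges $z^+$ and $z^-$. It remains to find a cycle with gradients larger than $\epsilon$ and with $d$ as small as possible.

In one variable we use the classical cycle $\pm1$ of $\sqrt{1+u^2}$, whose Newton map is $u\mapsto-u^3$ (see Nesterov, 2004, Section 1.2.4). Take

$$\phi(u)=a^3\sqrt{1+(u/a)^2},\qquad z^\pm=\pm a,\qquad a=\sqrt{2\epsilon}.$$

The second and third derivatives of $\phi$ are bounded independently of $\epsilon<1$. We have $|\phi'(z^\pm)|=\sqrt2\,\epsilon$ and $d=4\epsilon^{3/2}$, which gives an example with $n=2$.

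### 2.3 A cheaper cycle in two variables

On the disc $u^2+y^2<4$, consider

$$R(u,y)=\frac{u^2}{2(5-y^2)}\in[0,\tfrac12].$$

With $p=u/(5-y^2)$, its second derivative in the direction $(\xi_1,\xi_2)$ is

$$\frac{(\xi_1+2yp\,\xi_2)^2}{5-y^2}+p^2\xi_2^2\ \ge\ \frac{\xi_1^2}{21},$$

by the Cauchy–Schwarz inequality.

We extend $R$ to the plane by a smoothed maximum. Let $Q=2(u^2+y^2)-4$, and let $\vartheta$ be smooth and convex with $\vartheta(r)=|r|$ for $|r|\ge1$. Define

$$\phi_0=\tfrac12\big[R+Q+\vartheta(R-Q)\big]$$

in the disc, and $\phi_0=Q$ outside it. Then $\phi_0=R$ where $u^2+y^2\le\frac54$, and $\phi_0=Q$ where $u^2+y^2\ge3$. So $\phi_0$ is smooth and nonnegative, with bounded second and third derivatives. In the disc its Hessian dominates a convex combination of those of $R$ and $Q$. Hence

$$\nabla^2\phi_0\succeq\operatorname{diag}(\tfrac1{21},0)\quad\text{on }\mathbb R^2. \tag{2.6}$$

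For $\epsilon<\frac18$, let

$$\phi(u,y)=\phi_0(u,y)+\epsilon^2h(y),\qquad h(y)=4\sqrt{1+3y^2},\qquad z^\pm=(4\epsilon,\pm1).$$

Since $h'(1)=6$ and $h''(1)=\frac32$, we find that

$$\nabla\phi(z^\pm)=\begin{pmatrix}\epsilon\\ \pm7\epsilon^2\end{pmatrix},\qquad\nabla^2\phi(z^\pm)=\begin{pmatrix}\frac14&\pm\frac12\epsilon\\ \pm\frac12\epsilon&\frac72\epsilon^2\end{pmatrix}.$$

The Newton step at $z^\pm$ is therefore $(0,\mp2)$, and (2.5) holds with $d=14\epsilon^2$. The Hessian of $\phi$ is positive definite everywhere, by (2.6) and because $h''>0$. This gives an example with $n=3$. For $n>3$ we add the squares of the remaining variables, started at zero. We have proved the following.

**Theorem 2.1.** *There are absolute constants $\kappa_f$, $\kappa_H$ and $L$ such that, for every $n$ and $\epsilon\in(0,\frac18)$, some function satisfying AS.C has an $\epsilon$-run with $\|s_k\|<3$ and length at least*

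$$\frac1{4\epsilon}\quad(n=1),\qquad\frac1{4\epsilon^{3/2}}\quad(n=2),\qquad\frac1{14\epsilon^2}\quad(n\ge3).$$

*The function has a minimizer, and its Hessian is positive definite everywhere. For $n\ge2$, every step of the run is perfect.*

Replacing $f(x)$ by $f(Kx)$ with $K\ge1$ makes the steps shorter than any prescribed initial trust-region radius, and changes only the constants.

## 3 Slow convergence on a single convex function

The functions above depend on $\epsilon$. To obtain one function for all $\epsilon$, we let the cycle of Section 2.3 shrink as $t$ grows. Fix $\tau\in(0,1)$, and put

$$\nu=\frac1{2-\tau}\in(\tfrac12,1),\qquad A(t)=(1+t^2)^{-\nu/2},\qquad B(t)=A(t+1)-A(t).$$

We aim for the iterates $x_k=(4A(k),(-1)^k,k)$ for $k\ge k_0$, where $k_0$ is large, and seek $f$ in the form

$$f(u,y,t)=\phi_0(u,y)+v(t)\zeta(u)+w(t)\tilde h(y)+\psi(t).$$

Here $\zeta$ and $\tilde h$ are smooth and compactly supported, with $\zeta(u)=u$ and $\tilde h=h$ on $[-2,2]$. The function $\psi$ will be chosen afresh.

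By symmetry we need only consider $y=1$, where $s_k=(4B(k),-2,1)$. The first two rows of $H_ks_k=-g_k$ are then the equations

$$v+v'=-B,\qquad w+2w'=A^2-\tfrac23AB \tag{3.1}$$

at $t=k$. We satisfy them for all $t$ by taking

$$v(t)=-\int_0^\infty e^{-r}B(t-r)\,dr,\qquad w(t)=\tfrac12\int_0^\infty e^{-r/2}\big(A^2-\tfrac23AB\big)(t-r)\,dr .$$

Differentiation under the integral sign and (3.1) show that, as $t\to\infty$,

$$v^{(j)}=O(t^{-\nu-1-j}),\qquad w^{(j)}=O(t^{-2\nu-j}),\qquad w=A^2\,(1+O(1/t)). \tag{3.2}$$

The condition $g_k^Ts_{k-1}=0$ reads $\psi'(k)=-\gamma(k)$, where

$$\gamma(t)=2A^2+12w+8w'+4Av'+4B(t-1)(A+v).$$

By (3.1) and (3.2), $\gamma-14A^2$ is $O(t^{-2\nu-1})$ and its derivative is $O(t^{-2\nu-2})$. Hence $\delta_k=\gamma(k)-\gamma(k+1)\sim28\nu k^{-2\nu-1}$.

The third row of $H_ks_k=-g_k$ then prescribes a value $\psi''(k)=a_k=\gamma(k)+O(k^{-2\nu-1})$. For large $k$ we have $a_k,a_{k+1}\ge\delta_k/8$, and $a_k^2/\delta_k=O(k^{1-2\nu})$ is bounded. We may therefore define $\psi''$ on each $[k,k+1]$, $k\ge k_0$, by (2.2), and set $\psi'(k_0)=-\gamma(k_0)$. The function $\psi''$ is bounded, Lipschitz continuous, and at least a positive multiple of $t^{-2\nu-1}$.

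We next check convexity for $t\ge k_0$. The $(u,y)$ block of $\nabla^2f$ dominates a fixed positive multiple of $\operatorname{diag}(1,w)$. This follows from (2.6) when $|u|,|y|\le2$, and from $\nabla^2\phi_0=4I$ otherwise. The Schur complement of this block is at least

$$\psi''-C\big(|v''|+|w''|+v'^2+w'^2/w\big)=\psi''-O(t^{-2\nu-2}), \tag{3.3}$$

which is positive if $k_0$ is large.

For $t<k_0$ we keep $\psi''=a_{k_0}$ and replace $v$ and $w$ by $v\circ\theta$ and $w\circ\theta$. Here $\theta$ is smooth, equals $t$ for $t\ge k_0-1$, lies in $[k_0-2,k_0-1]$ otherwise, and has derivatives bounded independently of $k_0$. The subtracted term in (3.3) is then $O(k_0^{-2\nu-1})$, which is smaller than $a_{k_0}$.

Thus $\nabla^2f$ is positive definite, bounded and Lipschitz continuous on $\mathbb R^3$. The function $f$ is bounded below because $\sum_k\gamma(k)<\infty$. Finally,

$$f_k-f_{k+1}=\gamma(k)(1+O(1/k)),\qquad D_k=2\gamma(k)(1+O(1/k)),$$

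and the first component of $g_k$ is $A(k)+v(k)\ge\frac12A(k)$. Renumbering the iterates from zero gives the following result.

**Theorem 3.1.** *For any $\tau,\omega\in(0,1)$ there are a function on $\mathbb R^3$ satisfying AS.C, a starting point and a constant $\kappa>0$ such that Newton's method gives, for all $k\ge0$,*

$$\|g_k\|\ge\kappa\,(k+1)^{-1/(2-\tau)},\qquad\|s_k\|<3,\qquad g_{k+1}^Ts_k=0,\qquad|\rho_k-1|\le\omega .$$

One cannot take $\tau=0$, since sufficient decrease and a bounded Hessian force $\sum_k\|g_k\|^2<\infty$.

## 4 Can long steps replace a variable?

We now drop the bound on the steps and construct a perfect $\epsilon$-run of length at least $1/(8\epsilon^2)$ in two variables. We use an idea found in Jarre and Toint (2016): first choose the steps, then perturb the function so that they become Newton steps. The added difficulty is to control the Lipschitz constant of the Hessian.

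Let $u_k=2\epsilon(-1)^k$. The function $\frac12u^2$ satisfies (2.5) at $\pm2\epsilon$ with $d=8\epsilon^2$. With the corresponding $\psi$ from Section 2.1, the steps between the points $x_k=(u_k,t_k)$ satisfy (2.1) for $\frac12u^2+\psi(t)$. They become Newton steps if, keeping the values and gradients at these points, we change the Hessian at $x_k$ to

$$\begin{pmatrix}1&c_k\\c_k&\psi''(t_k)+2c_k^2\end{pmatrix},\qquad c_k=\frac{u_k}{b_k}\qquad(k<M). \tag{4.1}$$

Let $\zeta$ now be smooth and supported in $[-1,1]$, with $|\zeta'|\le1$ and $\zeta(u)=u$ for $|u|\le\frac14$. For small $r>0$, put

$$E(u,t)=\sum_{k<M}c_k\,r^3\,\zeta\Big(\frac{u-u_k}r\Big)\,\zeta\Big(\frac{t-t_k}{r^2}\Big).$$

On the support of the $k$-th term,

$$E_{uu}=O(r),\qquad E_{uuu}=O(1),\qquad|E_{ut}|\le|c_k|,\qquad E_{tt}=O(1/r),$$

with absolute constants. Also $E_{tt}=0$ when $|t-t_k|\le r^2/4$.

We may therefore choose a continuous piecewise linear $\omega\ge0$ of size $O(1/r)$, supported in the intervals $|t-t_k|\le2r^2$, such that

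$$\omega(t_k)=2c_k^2,\qquad\omega(t)\ge2c_k^2+\sup_u|E_{tt}(u,t)|\quad\text{for }|t-t_k|\le r^2 .$$

Its mass on each $[t_k,t_{k+1}]$ is $O(r)$. Hence there is a continuous piecewise linear $\tilde\omega$ of size $O(r)$, supported in the middle thirds of these intervals, with the same mass and first moment as $\omega$ on each of them.

Define $\tilde\psi''=\psi''+\omega-\tilde\omega$, and give $\tilde\psi$ the value and slope of $\psi$ at $t_0$. The values and slopes then agree at all of $t_0,\dots,t_M$. So

$$\tilde f(u,t)=\tfrac12u^2+\tilde\psi(t)+E(u,t)$$

has the required values and gradients, and the Hessians (4.1).

For small $r$ we have $\tilde f_{uu}\in[\frac12,2]$ and $\tilde f_{tt}>2\tilde f_{ut}^2$ everywhere, so $\tilde f$ is convex. Its initial gap is at most $6$, since $\tilde\psi\ge\psi-O(r)$ and $E=O(r^3)$. Its Hessian is bounded and Lipschitz continuous with constants depending on $r$, but the bounds on $\tilde f_{uu}$ and $\tilde f_{uuu}$ are absolute.

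Finally let $f(u,t)=\tilde f(u,t/Y)$. For large $Y$, every second or third derivative involving $t$ is bounded by one. Newton's method and (2.1) are invariant under this change of variables, and the first component of the gradient at each iterate is still $\pm2\epsilon$.

**Theorem 4.1.** *For every $\epsilon\in(0,\frac18)$ there is a function of two variables, satisfying AS.C with absolute constants, that has an $\epsilon$-run of at least $1/(8\epsilon^2)$ perfect steps. The lengths of these steps depend on $\epsilon$.*

## 5 Less slow convergence in one and two variables

In this section $\epsilon\le1$ and $\Lambda=\log(2/\epsilon)$. The letter $C$ denotes constants that depend only on those in AS.C and on the parameters of the method.

Both upper bounds use the following consequence of AS.C:

$$\big\|\nabla f(x+\sigma)-\nabla f(x)-\nabla^2f(x)\sigma\big\|^2\le4L\|\sigma\|\,\big(\nabla f(x+\sigma)-\nabla f(x)\big)^T\sigma. \tag{5.1}$$

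To prove it, fix $\sigma$ and let $\mathcal B(x)=f(x+\sigma)-f(x)-\nabla f(x)^T\sigma\ge0$. The vector on the left of (5.1) is $\nabla\mathcal B(x)$, which is Lipschitz continuous with constant $2L\|\sigma\|$. The standard inequality for nonnegative functions with Lipschitz continuous gradient gives $\|\nabla\mathcal B\|^2\le4L\|\sigma\|\mathcal B$. By convexity, $\mathcal B(x)$ is at most the inner product in (5.1).

### 5.1 One variable

Consider a step of an $\epsilon$-run at which the derivative keeps its sign. Then (5.1) gives $g_{k+1}^2\le4Ls_k^2(|g_k|-|g_{k+1}|)$. Since $|s_k|=D_k/|g_k|$,

$$\frac1{|g_{k+1}|^3}-\frac1{|g_k|^3}\ge\frac{3(|g_k|-|g_{k+1}|)}{g_k^2\,g_{k+1}^2}\ge\frac3{4LD_k^2}.$$

Take $m$ consecutive such steps, starting from an optimality gap $G$. Then $\sum D_k\le G/\eta$, and Jensen's inequality yields $\epsilon^{-3}\ge3\eta^2m^3/(4LG^2)$. Thus $m\le CG^{2/3}/\epsilon$.

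If the derivative changes sign, a minimizer lies on the step. The gap at $x_k$ is then at most $D_k$, so the step multiplies it by at most $1-\eta$. The gap is always at least $\epsilon^2/(2\kappa_H)$, so this happens at most $C\Lambda$ times. The bounds for the blocks between these sign changes form a geometric series.

**Theorem 5.1.** *If $n=1$ and AS.C holds, every $\epsilon$-run has length $O(\epsilon^{-1})$.*

### 5.2 Two variables

To cover trust-region steps as well, we consider points $x_0,\dots,x_K\in\mathbb R^2$ whose steps $s_k=x_{k+1}-x_k$ satisfy, for $k<K$ and some $\lambda_k\ge0$,

$$(H_k+\lambda_kI)s_k=-g_k,\quad f_k-f_{k+1}\ge\eta D_k,\quad\kappa_s\sqrt\epsilon\le\|s_k\|\le S,\quad\|g_k\|>\epsilon. \tag{5.2}$$

Here $\kappa_s$ and $S$ are positive constants. We shall prove that

$$K\le C\epsilon^{-3/2}. \tag{5.3}$$

The idea is that a step with very small decrease must run along a narrow valley. For the gradient to remain large, either the curvature across the valley changes during the step, or the slope along it does. Convexity limits how often each can happen.

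We may assume that $L\ge1$ and then, dividing $f$, $\lambda_k$ and $\epsilon$ by $L$, that $L=1$. Convexity gives $f_k-f_{k+1}\le D_k$.

**Classifying the steps.** Let $c>0$ be a sufficiently small constant. At most $C\epsilon^{-3/2}$ indices have $D_k>c\epsilon^{3/2}$. It thus suffices to count those $k\le K-2$ for which $D_k$ and $D_{k+1}$ are both at most $c\epsilon^{3/2}$. Fix such a $k$, and let $i$ stand for $k$ or $k+1$.

Fix three unit vectors spanning lines at mutual angles of $60^\circ$. A unit vector has inner product below $\frac12$ in modulus with at most one of them. So one of the three, say $e$, satisfies $|e^Tg_i|>\epsilon/2$ for both values of $i$. Put $p_i=e^Tg_i$ and $\mu_i=e^TH_ie$.

The Cauchy–Schwarz inequality gives $p_i^2\le(\mu_i+\lambda_i)D_i$. Also $\lambda_i\|s_i\|^2\le D_i$, so $\lambda_iD_i\le c^2\epsilon^2/\kappa_s^2$. For small $c$ it follows that

$$p_i^2\le2\mu_iD_i,\qquad\lambda_i\|s_i\|\le\epsilon/20. \tag{5.4}$$

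Let $D$ and $\mu$ be the powers of two such that

$$D/4<\max[D_k,D_{k+1}]\le D/2,\qquad\mu/2<\max[\mu_k,\mu_{k+1}]\le\mu .$$

Call the endpoint with the larger $\mu_i$ the *stiff end* of the step, breaking ties arbitrarily. Choose a unit vector $e_\perp$ orthogonal to $e$ so that the coordinate $y=e_\perp^Tx$ is no larger at the stiff end than at the other end. Write $y_i=e_\perp^Tx_i$, and let $J_k$ be the closed interval between $y_k$ and $y_{k+1}$.

The *class* of $k$ is $(e,e_\perp,D,\mu)$. Since

$$\epsilon^2/4\le\mu D,\qquad D\le4c\epsilon^{3/2},\qquad\mu\le2\kappa_H, \tag{5.5}$$

there are at most $C\Lambda^2$ classes. For each class, define

$$r=\sqrt{D/\mu},\qquad P=\mu r,\qquad T=\frac{\epsilon}{1000\,r}.$$

Then $\epsilon/2\le|p_i|\le P$ and $Pr=D$, so $r\le2D/\epsilon\le8c\sqrt\epsilon$. For small $c$ we obtain

$$32r\le1,\qquad100\,r\le T\le\mu/500,\qquad100D\le T^3. \tag{5.6}$$

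Suppose that $\mu_i\ge\mu/3$, as holds at a stiff end. The second derivative of $t\mapsto f(x_i+te)$ is then at least $\mu/4$ for $|t|\le\mu/12$. Hence, for $|q|\le3P$, exactly one point $w_i(q)=x_i+t_i(q)e$ satisfies $e^T\nabla f(w_i(q))=q$, and

$$|t_i(q)|\le\frac{4|q-p_i|}\mu\le16r,\qquad|f(w_i(q))-f_i|\le48D. \tag{5.7}$$

**The intervals of a class have bounded overlap.** Let $j$ and $k$ belong to one class, and let $J_j$ meet $J_k$. Exchanging them if necessary, we may assume that $J_k$ contains the left endpoint of $J_j$. The line in direction $e$ through the stiff end of step $j$ then meets $[x_k,x_{k+1}]$ at some point $w$. By convexity and Taylor's theorem,

$$f_k-D\le f(w)\le f_k,$$

$$f(w\pm re)\le\max_{i=k,k+1}f(x_i\pm re)\le f_k+Pr+\tfrac12\mu r^2+\tfrac16r^3\le f_k+2D .$$

Thus $|e^T\nabla f(w)|\le3D/r=3P$. Applying (5.7) at the stiff end of step $j$ gives $|f_j-f_k|\le50D$.

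Every member $l$ of the class satisfies $f_l-f_{l+2}\ge\eta D/4$, and the function values decrease. Each $J_k$ therefore meets at most $C$ intervals of its class. At the cost of a constant factor, we need only count families of pairwise disjoint intervals within a class.

**Steps with $|\mu_k-\mu_{k+1}|\ge4T$.** The function

$$\Gamma(y)=\inf\{f(x+Te)+f(x-Te):\ e_\perp^Tx=y\}$$

is convex and at least $2\inf f$. We have $\Gamma(y_i)=\inf_tG_i(t)$, where

$$G_i(t)=f(x_i+(t+T)e)+f(x_i+(t-T)e).$$

Taylor's theorem gives

$$|G_i(0)-2f_i-\mu_iT^2|\le\tfrac13T^3,\qquad|G_i'(0)|\le2P+T^2 .$$

At the stiff end, $G_i''\ge\mu/2$ for $|t|\le\mu/8$, while $|G_i'(0)|<\mu^2/16$ by (5.6). The minimum of $G_i$ is then attained in this interval, and

$$\Gamma(y_i)\ge G_i(0)-\frac{(2P+T^2)^2}\mu\ge G_i(0)-8D-\frac{2T^4}\mu\ge G_i(0)-\tfrac13T^3 .$$

At the other end we use $\Gamma(y_i)\le G_i(0)$. From left to right across $J_k$, the function $\Gamma$ thus falls by at least $4T^3-T^3-2D\ge T^3$.

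Take $m$ disjoint intervals of this kind. By convexity, $\Gamma$ is nonincreasing up to the left endpoint of the last one, so its total fall is at least $mT^3$. At the left endpoint of the first, $\Gamma\le2f_0+C$. Hence

$$m\le CT^{-3}\le C\epsilon^{-3}(D/\mu)^{3/2}.$$

Summing over the powers of two $\mu\ge\epsilon^2/(4D)$ gives at most $CD^3\epsilon^{-6}$. Summing next over $D\le4c\epsilon^{3/2}$ shows that there are at most $C\epsilon^{-3/2}$ such steps in all.

**Steps with $|\mu_k-\mu_{k+1}|<4T$.** Both endpoints now have $\mu_i\ge\mu/3$. For $|q|\le2P$, write

$$\nabla f(w_i(q))=qe+v_i(q)e_\perp,\qquad\sigma=w_{k+1}(q)-w_k(q)=s_k+\big(t_{k+1}(q)-t_k(q)\big)e,$$

and note that $\|\sigma\|\le S+1$. Between $x_i$ and $w_i(q)$, the second derivative along $e$ differs from $\mu_k$ by at most $4T+16r\le5T$. Therefore

$$|q-p_i-\mu_kt_i(q)|\le80\,Tr=0.08\,\epsilon .$$

Since $e^TH_ks_k=-p_k-\lambda_ke^Ts_k$, this and (5.4) give $|e^TH_k\sigma+p_{k+1}|\le0.21\,\epsilon$. Hence $|e^TH_k\sigma|\ge\epsilon/4$.

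Let $c'=\min[1/(32(S+1)),\,1/(4\kappa_H)]$ and suppose that $|q-p_k|\le c'\mu\epsilon$. Then $|q|\le2P$, and $|t_k(q)|\,\|\sigma\|\le\epsilon/8$ by (5.7). So $|e^T\nabla^2f(w_k(q))\sigma|\ge\epsilon/8$. The gradients at $w_k(q)$ and $w_{k+1}(q)$ have the same component along $e$, and (5.1) yields

$$|v_{k+1}(q)-v_k(q)|\;|J_k|\ \ge\ \frac{\epsilon^2}{256(S+1)}\qquad\text{for }|q-p_k|\le c'\mu\epsilon. \tag{5.8}$$

The first factor is at most $\kappa_H(S+1)$, so $\epsilon^2/C\le|J_k|\le S$. We may thus split these steps into at most $C\Lambda$ groups per class, in each of which $\ell/2<|J_k|\le\ell$ for some $\ell$.

Now consider

$$\Phi(y)=\int_{-2P}^{2P}\inf\{f(x)-q\,e^Tx:\ e_\perp^Tx=y\}\,dq .$$

The integrand is convex in $y$. At $y_i$ the infimum is attained at $w_i(q)$, and $v_i(q)$ is a subgradient. Thus $\Phi$ is finite and convex, with subgradient $V_i=\int_{-2P}^{2P}v_i(q)\,dq$ at $y_i$. By monotonicity of subgradients, $v_{k+1}(q)-v_k(q)$ does not change sign as $q$ varies. So (5.8) gives

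$$|V_{k+1}-V_k|\ge\frac{\mu\epsilon^3}{C\ell}. \tag{5.9}$$

On the other hand, $q\,e^Tx_i$ integrates to zero, so (5.7) gives $|\Phi(y_i)-4Pf_i|\le320PD$. The slope of the chord of $\Phi$ over $J_k$ is therefore at most $CPD/\ell$ in modulus.

Take $m$ disjoint intervals from one group. The subgradients at the endpoints of the $m-2$ inner intervals increase from left to right, and lie between the chord slopes of the two outer intervals. With (5.9), this implies that

$$m\le2+\frac{CPD}{\mu\epsilon^3}=2+\frac{CrD}{\epsilon^3}\le\frac C\epsilon .$$

There are thus at most $C\Lambda^3/\epsilon\le C\epsilon^{-3/2}$ such steps in all. This completes the proof of (5.3).

### 5.3 Consequences for Newton's method and trust regions

In an $\epsilon$-run we have $\epsilon<\|g_{k+1}\|\le\frac12L\|s_k\|^2$. Any such run with $\|s_k\|\le S$ therefore satisfies (5.2) with $\lambda_k=0$.

Consider next the basic trust-region method (Conn, Gould and Toint, 2000, Algorithm 6.1.1), with $s_k$ a global minimizer of (1.2) subject to $\|s\|\le\Delta_k$. The step is accepted if $\rho_k\ge\eta_1$, and

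$$\Delta_{k+1}\in\begin{cases}[\Delta_k,\ \min(\beta_3\Delta_k,S)]&\text{if }\rho_k\ge\eta_2,\\ [\beta_2\Delta_k,\ \Delta_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\beta_1\Delta_k,\ \beta_2\Delta_k]&\text{if }\rho_k<\eta_1,\end{cases}$$

where $0<\eta_1\le\eta_2<1$, $0<\beta_1\le\beta_2<1\le\beta_3$ and $\Delta_0\le S$.

The optimality conditions give the first relation in (5.2), with $\lambda_k=0$ unless $\|s_k\|=\Delta_k$. The predicted decrease is

$$\pi_k=\tfrac12(D_k+\lambda_k\|s_k\|^2)\ge\lambda_k\|s_k\|^2,$$

so accepted steps satisfy the second relation with $\eta=\eta_1/2$. It remains to bound their lengths from below.

A reduction of the radius at iteration $k$ requires $\rho_k<\eta_2$, and hence, by Taylor's theorem,

$$\pi_k\le C\Delta_k^3. \tag{5.10}$$

Inequality (5.10) also holds if step $k-1$ was rejected, since then $\pi_k\le\pi_{k-1}$ and $\Delta_k\ge\beta_1\Delta_{k-1}$. If an accepted step satisfies (5.10) and $\|g_{k+1}\|>\epsilon$, then

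$$\epsilon<\lambda_k\|s_k\|+\tfrac12L\|s_k\|^2\le C\Delta_k^2 .$$

An accepted step with $k\ge1$ follows either a rejection, an accepted step that reduced the radius, or an accepted step that did not. Induction over these three cases gives $\Delta_k\ge\sqrt\epsilon/C$ for every accepted step before the one that first produces a gradient of norm at most $\epsilon$. Such a step either has length $\Delta_k$, or has $\lambda_k=0$ and so $\|s_k\|^2\ge2\epsilon/L$. Hence (5.2) holds for these steps, and (5.3) bounds their number.

Finally, the Cauchy decrease $\pi_k\ge\frac12\epsilon\min[\epsilon/\kappa_H,\Delta_k]$ and (5.10) show that $\Delta_k\ge\epsilon/C$ at every iteration before termination. The updating rule then bounds the number of rejected steps by $C\Lambda$ plus $C$ times the number of accepted ones.

**Theorem 5.2.** *Let $n=2$, let AS.C hold, and fix $S>0$. Every $\epsilon$-run with $\|s_k\|\le S$ has length $O(\epsilon^{-3/2})$. The trust-region method above, with exact subproblem solves and radii at most $S$, obtains $\|g_k\|\le\epsilon$ in $O(\epsilon^{-3/2})$ iterations and function evaluations.*

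Both bounds are sharp in order by Theorem 2.1 and the remark after it, because the trust-region method follows any run of perfect steps shorter than $\Delta_0$.

## 6 Conclusions

The slow behaviour found by Cartis, Gould and Toint (2010) does not depend on nonconvexity. Under AS.C, Newton's method may take a multiple of $\epsilon^{-2}$ steps in three variables, whether it uses unit steps, an exact linesearch or an exactly solved trust-region subproblem. By comparison, cubic regularization needs $O(\epsilon^{-3/2})$ iterations on the functions of Theorem 2.1, and the first-order method of Kim and Fessler (2021) needs $O(\epsilon^{-1})$.

Nonconvexity is nevertheless essential for examples with two variables, bounded steps and a bounded, globally Lipschitz continuous Hessian. There, convexity lowers the worst-case order from $\epsilon^{-2}$ to exactly $\epsilon^{-3/2}$, both for full Newton steps with sufficient decrease and for the basic trust-region method.

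Our examples, like the original one, have minimizers that are far away or absent, so they do not conflict with bounds involving the distance to a solution. Our upper bounds do not cover damped linesearch steps. Two questions remain open. How does the two-variable exponent pass from $3/2$ to $2$ when the bound on the steps grows with $1/\epsilon$? And can a convex function with bounded steps still attain the order $\epsilon^{-2}$ if its fourth derivatives are also bounded?
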